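\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\T}{^{\top}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Four-Moment Certificates and a Sharp Certification Threshold\\
for Determinantal MAP Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal MAP selection, or maximum-entropy sampling, asks for the largest
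$k\times k$ principal minor of an $n\times n$ positive semidefinite kernel.
When the eigenvectors are Haar-random, the largest minor exceeds the average
minor by only a subexponential factor. Good subsets are then easy to find, but
the standard upper bounds can be exponentially loose. We ask how much of this
looseness an efficient certificate can remove.

For $k=\alpha n$ we identify an explicit threshold $\gamma(\alpha)$. A
deterministic polynomial-time algorithm returns a valid upper bound on every
kernel. For every spectrum and Haar-random eigenvectors, its bound is within a
factor $e^{(\gamma(\alpha)+\varepsilon)n}$ of the optimum with high
probability. At $k=n/2$ the factor is essentially $2^{n/5}$. On kernels of rank
$n/2$, the spectral bound loses $2^n$, and the linx and factorization bounds
lose at least $2^{n/2}$, up to polynomial factors.

The constant is optimal for low-degree certificates. For rank-$k$ kernels,
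polynomials of degree $O(\log n)$ reach the threshold, and no polynomial of
degree at most $n^{1/100}$ passes it. At $k=n/2$, such certificates prove
exactly four fifths of the min-entropy of a random projection DPP. Both
directions come from one dichotomy: four mixed moments of the kernel and a
coordinate projection can be certified for all subsets at once, while the fifth
and higher moments can be altered without detection by low-degree polynomials.
\end{abstract}

\section{Introduction}\label{sec:intro}

A determinantal point process (DPP) with kernel $L\succeq0$ scores a subset by
its principal minor \cite{KT}. The best score among subsets of size $k$ is
\[
 \OPT_k:=\max_{S\subseteq[n],\ |S|=k}\log\det(L_S).
\]
Exact solvers and a posteriori guarantees both need upper bounds on this
number. The classical one is the spectral ceiling
$U_k:=\sum_{i\le k}\log\lambda_i(L)$ of \cite{KLQ}.

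Xu \cite{Xu} showed that $U_k-\OPT_k$ is at most the min-entropy of the
projection DPP of the leading eigenspace, with equality at rank $k$. The
ceiling is therefore weak for diffuse eigenspaces. In the experiments of that
paper with Haar-random eigenvectors, the returned subset was on average $0.028$
nats below the optimum, while the ceiling was $3.651$ nats above it.

This imbalance persists for large $n$. Let
\[
 A_k:=\log\Bigl[\tbinom nk^{-1}\sum_{|S|=k}\det(L_S)\Bigr]
     =\log e_k(\lambda(L))-\log\tbinom nk ,
\]
where $e_k$ is the elementary symmetric polynomial. A DPP sample essentially
attains $A_k$, and for Haar-random eigenvectors $\OPT_k=A_k+o(n)$
(Proposition~\ref{prop:truth}). The difficulty is to prove, for the kernel at
hand, that no much better subset exists. This raises two questions.
\begin{enumerate}
\item How close to $A_k$ can a polynomial-time ceiling come?
\item Is part of the looseness forced by limited computation?
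\end{enumerate}

One constant answers both. Put $\alpha=k/n$, $v=\alpha(1-\alpha)$, and
\begin{equation}\label{eq:gamma}
 \boxed{\quad\gamma(\alpha):=\int_0^1\Psi(\zeta)\,d\zeta,\qquad
 \Psi(\zeta):=\frac{\zeta^4}{1+\zeta^5}\cdot
 \frac{v(1+\zeta)^2}{\zeta+v(1-\zeta)^2}.\quad}
\end{equation}
In particular $\gamma(1/2)=\frac15\log2$. We show that the ceiling
$A_k+(\gamma(\alpha)+\varepsilon)n$ can be certified in polynomial time, and
that for rank-$k$ kernels no low-degree polynomial certifies
$A_k+(\gamma(\alpha)-\varepsilon)n$. Table~\ref{tab:compare} compares this
threshold with the standard bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccc}
\toprule
Ceiling & Excess per item & $\alpha=1/10$ & $\alpha=1/4$ & $\alpha=1/2$\\
\midrule
Spectral \cite{KLQ} & $h(\alpha)$ & .325 & .562 & .693\\
Scaled linx \cite{linx} & $\ge h(\alpha)/2$ & .163 & .281 & .347\\
Factorization \cite{Nik} & $\ge-(1-\alpha)\log(1-\alpha)$ & .095 & .216 & .347\\
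This paper & $\gamma(\alpha)+\varepsilon$ & .051 & .105 & .139\\
\bottomrule
\end{tabular}
\caption{\textbf{Limiting excess of the ceiling over $\OPT_k$}, in nats per
item, for rank-$k$ kernels with a Haar-random eigenspace. Here $h$ is the
binary entropy. The first three rows are derived in
Section~\ref{sec:problem}.}
\label{tab:compare}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A sharp four-moment inequality.} If the first four mixed moments
of a subset and a kernel are typical, its log-determinant is at most about
$A_k+\gamma(\alpha)n$, whatever the spectrum (Theorem~\ref{thm:four}). An
explicit configuration built from fifth roots of unity attains the bound.
\item \textbf{A polynomial-time certificate.} The hypothesis of that inequality
can be verified for all $\binom nk$ subsets by computing a bounded number of
matrix norms (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound.} Once hidden at a random subset, the
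extremal configuration looks Haar-random to all polynomials of degree
$n^{1/100}$ (Theorem~\ref{thm:threshold}).
\end{enumerate}

\paragraph{Scope.}
The results are asymptotic, with $k$ proportional to $n$, and we report no
experiments. The lower bound is an unconditional theorem about polynomial
certificates. It is evidence, and not a proof, that no polynomial-time
algorithm does better.

\section{Reader's Guide and Notation}\label{sec:notation}

Sections~\ref{sec:problem} and~\ref{sec:kernel} reduce the problem to one
centered determinant. Section~\ref{sec:main} states the theorems and proves the
four-moment inequality. Section~\ref{sec:pipeline} gives the algorithm and
Section~\ref{sec:planting} the lower bound; these two can be read
independently. The appendix contains the random-matrix estimates.

\subsection*{Parameters and norms}
Fix $\alpha_0>0$ and assume $\alpha=k/n\in[\alpha_0,1-\alpha_0]$. Constants $C$
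depend only on $\alpha_0$ and may change between lines. Logarithms are natural.
Set
\[
 v=\alpha(1-\alpha),\quad s=\frac{\alpha}{1-\alpha},\quad
 c=\frac{1-2\alpha}{\sqrt v},\quad
 h=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).
\]
We write $\tau=\frac1n\tr$, $\|\cdot\|$ for the operator norm, $|\cdot|$ for
the Euclidean norm of a vector or tensor, and $\|X\|_q=(\E\|X\|^q)^{1/q}$. The
matrix units are $E_{ab}$, and $\circ$ is the entrywise product.

\subsection*{Subsets as centered projections}
Every subset $S$ has size $k$. Its $n\times k$ coordinate selector is $E_S$,
and
\[
 P=E_SE_S\T,\qquad Y=\diag(y)=\frac{P-\alpha I}{\sqrt v}.
\]
Then $\tr Y=0$, $Y^2=I+cY$ and $1\le\|Y\|\le C$.

\section{Related Work}\label{sec:related}

\paragraph{Bounds for maximum-entropy sampling.}
Our starting point is the study of the spectral ceiling in \cite{Xu}. Leading
convex alternatives are Nikolov's factorization bound \cite{Nik}, which yields
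an $e^k$-approximation, and Anstreicher's linx bound \cite{linx}; see
\cite{SK} for recent refinements. Gauss--Radau quadrature is a standard way to
bound the log-determinant of one matrix from its moments \cite{GM}. At rank
$k$, Theorem~\ref{thm:four} is a bound of that kind. For general spectra we use
trial fields in the manner of the higher-order bounds for composite materials
\cite{Milton}.

\paragraph{Average-case certification.}
Quiet planting as evidence that certification is hard comes from
\cite{BKW,BBKMW}. The closest application we know is to the restricted isometry
property \cite{DKWB}, where a single sparse vector is planted. Here we plant a
whole distribution of principal angles. Our notion of polynomial certificate is
that of Kothari, Vempala, Wein and Xu \cite{KVWX}. Nearly orthogonal families
of pairing tensors were used for low-degree bounds in \cite{KMW}.

\paragraph{Kikuchi matrices.}
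Our test matrices are variants of those of Wein, El Alaoui and Moore
\cite{WEM}. For tensors with independent entries, Kothari and Xu \cite{KX}
proved sharp norm bounds with no logarithmic loss; see also \cite{BKNPW}. We
need such a bound for products of entries of Haar-rotated matrices. Our proof
combines Pisier's interpolation argument \cite{Pisier}, the Haar--Gaussian
comparison of \cite{MP}, Buchholz's estimate for pairings \cite{Buch}, and the
dimension comparison of \cite{BvH}.

\section{Problem, Benchmark, and Certificate}\label{sec:problem}

All kernels have rank at least $k$. In the \emph{Haar model},
$L=O\Lambda O\T$, where $\Lambda\succeq0$ is an arbitrary fixed diagonal matrix
and $O$ is a Haar-random orthogonal matrix.

\begin{proposition}[The average minor is nearly optimal]\label{prop:truth}
For every kernel, a set drawn with probability proportional to $\det(L_S)$
satisfies $\log\det(L_S)\ge A_k-u$ with probability at least $1-e^{-u}$. In the
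Haar model, with probability $1-o(1)$ uniformly in $\Lambda$,
\[
 A_k\le\OPT_k\le A_k+2\sqrt{n\log n}.
\]
\end{proposition}

\begin{proof}
The first claim is the counting argument of \cite{Xu}: each violating set has
probability below $e^{-u}/\binom nk$. For the second, Cauchy--Binet shows that
$\det(L_S)/e_k$ is a convex combination of squared $k\times k$ minors of $O$.
Each of these is distributed as a product of independent
$\mathrm{Beta}(i/2,(n-k)/2)$ variables, $1\le i\le k$ (Wilks' distribution).
For an integer $t\ge1$, Jensen's inequality gives
\[
 \E\Bigl(\frac{\det L_S}{e_k}\Bigr)^t
 \le\prod_{j=0}^{t-1}\prod_{i=1}^k\frac{i+2j}{n-k+i+2j}
 \le\binom nk^{-t}e^{t^2(1+\log k)}.
\]
Hence $\Pr[\OPT_k>A_k+u]\le2^ne^{t^2(1+\log k)-tu}$. Take
$t=\lceil\sqrt{n/\log n}\,\rceil$.
\end{proof}

At rank $k$ we have $A_k=U_k-nh+O(\log n)$, which gives the first row of
Table~\ref{tab:compare}. The other two bounds are maxima over fractional
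selections $x$, and $x=\alpha\mathbf1$ is feasible. There the factorization
objective equals $U_k+k\log\alpha$, and the linx objective with any scale $t>0$
equals
\[
 \tfrac12\bigl[\log\det(t\alpha L^2+(1-\alpha)I)-k\log t\bigr]\ge U_k-nh/2 .
\]

At rank $k$, the excess $\OPT_k-A_k$ depends only on the projection $K$ onto
the range of $L$. It equals $\log\binom nk-H_\infty$, where
$H_\infty=-\log\max_S\det(K_S)$ is the min-entropy studied in \cite{Xu}.

\begin{definition}[Polynomial certificate, after \cite{KVWX}]\label{def:poly}
A sequence of real polynomials $f=f_n$ in the entries of $K$ \emph{certifies
level $\eta$} if $f(K)\ge1$ for every rank-$k$ projection with
$\OPT_k-A_k\ge\eta n$, and $\E f(K)^2\to0$ for a Haar-random rank-$k$
projection.
\end{definition}

Observing $f(K)<1$ then proves $\OPT_k<A_k+\eta n$, and this happens with
probability $1-o(1)$. No limit is placed on the coefficients of $f$ or on the
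cost of evaluating it.

\section{The Centered Marginal Kernel}\label{sec:kernel}

If $L$ has rank $k$, let $K$ be the projection onto its range. Otherwise let
$K=\theta L(I+\theta L)^{-1}$, with $\theta>0$ chosen so that $\tr K=k$. In
both cases $0\preceq K\preceq I$ and $\tau(K)=\alpha$. Define
\[
 B=\frac{K-\alpha I}{\sqrt v},\qquad W=YB,\qquad
 K_\zeta=\alpha I+\zeta(K-\alpha I)\quad(0\le\zeta\le1).
\]
Let $J=2P-I$, and let $D$ be diagonal with entries $1/\alpha$ on $S$ and
$1/(1-\alpha)$ elsewhere. Direct multiplication gives
\begin{equation}\label{eq:factor}
 I+\zeta W=D\,J(K_\zeta+P-I).
\end{equation}
The symmetric part of $J(K_\zeta+P-I)$ is block diagonal, with blocks
$(K_\zeta)_S$ and $(I-K_\zeta)_{S^c}$. It is therefore at least
$\alpha_0(1-\zeta)I$.

\begin{lemma}[Centered determinant]\label{lem:center}
For every $S$,
\[
 \log\det(L_S)\le A_k+\log\det(I+W)+\log(n+1).
\]
At rank $k$, $\log\det(L_S)=A_k+\log\det(I+W)+O(\log n)$. Moreover,
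$\det(I+W)\le\zeta^{-n}\det(I+\zeta W)$ for $0<\zeta\le1$.
\end{lemma}

\begin{proof}
The DPP with marginal kernel $K$ assigns $S$ the probability
$p_K(S)=|\det(K+P-I)|$ \cite{KT}. By \eqref{eq:factor},
$p_K(S)=e^{-nh}\det(I+W)$. Conditioned on having size $k$, this DPP assigns $S$
the probability $\det(L_S)/e_k$. Its size is a sum of independent Bernoulli
variables with integer mean $k$, so $k$ is a mode \cite{Darroch}. The
conditioning event thus has probability at least $1/(n+1)$, and probability one
at rank $k$. The first two claims follow from
$e^{nh}/(n+1)\le\binom nk\le e^{nh}$.

By \eqref{eq:factor}, $I+W$ is similar to a matrix with positive semidefinite
symmetric part. Every eigenvalue $z$ of $W$ therefore has
$\operatorname{Re}(1+z)\ge0$, which implies $\zeta|1+z|\le|1+\zeta z|$.
\end{proof}

\section{Main Results: Four Moments and the Threshold}\label{sec:main}

\begin{theorem}[Polynomial-time certificate]\label{thm:upper}
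For each fixed $\varepsilon>0$ there is a deterministic polynomial-time
algorithm that outputs a number $\bar U\ge\OPT_k$ on every kernel. In the Haar
model, for all large $n$ and every $\Lambda$, with probability at least
$1-1/n$,
\[
 \bar U\le A_k+(\gamma(\alpha)+\varepsilon)n .
\]
\end{theorem}

\begin{theorem}[Sharp low-degree threshold]\label{thm:threshold}
Fix $\varepsilon>0$ and consider rank-$k$ kernels.
\begin{enumerate}
\item[(a)] Polynomials of degree $O(\log n)$ certify level
$\gamma(\alpha)+\varepsilon$.
\item[(b)] No polynomials of degree at most $n^{1/100}$ certify level
$\gamma(\alpha)-\varepsilon$. Indeed, if such an $f$ is at least one whenever
$\OPT_k-A_k\ge(\gamma(\alpha)-\varepsilon)n$, then $\E f^2\ge1-o(1)$.
\end{enumerate}
\end{theorem}

At $k=n/2$, the true min-entropy is $(1-o(1))n\log2$, and the part that can be
certified in this sense is $\frac45n\log2$.

\subsection{The four-moment inequality}

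A \emph{test tuple} is a tuple $(B_1,\dots,B_j)$, $1\le j\le4$, of traceless
symmetric matrices of norm at most one. Its \emph{moment at $S$} is
$\tau(YB_1YB_2\cdots YB_j)$.

\begin{theorem}[Four moments control the determinant]\label{thm:four}
For every $\varepsilon>0$ there are $\delta>0$ and $m_*$, depending only on
$\varepsilon$ and $\alpha_0$, with the following property. Given
$0\preceq K\preceq I$ with $\tr K=k$, one can list at most $m_*$ test tuples
such that, if all their moments at $S$ lie in $[-\delta,\delta]$, then
\[
 \boxed{\quad\log\det(I+W)\le(\gamma(\alpha)+\varepsilon)n.\quad}
\]
The listed matrices are explicit rational functions of $K$, with coefficients
depending on $K$ only through its spectrum.
\end{theorem}

\begin{proof}
Put $R=(K_\zeta+P-I)^{-1}$. By \eqref{eq:factor}, for $\zeta<1$,
\begin{equation}\label{eq:derivative}
 \frac1n\frac{d}{d\zeta}\log\det(I+\zeta W)=\tau\bigl(R(K-\alpha I)\bigr).
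\end{equation}
We bound this derivative by $\Psi(\zeta)$. Fix $\eta>0$ and
$\zeta\in[0,1-\eta]$. Implied constants may depend on $\eta$ and $\alpha_0$.

\medskip\noindent\emph{1. Evaluate words with at most four copies of $Y$.}
Consider $\tau(YF_1\cdots YF_j)$ with $j\le4$, where the $F_i$ are bounded
functions of $K$. Split each $F_i$ into its traceless and scalar parts. The
fully traceless term is a bounded multiple of the moment of a test tuple. Every
other term is a multiple of $\tau(Y)=0$ or contains $Y^2=I+cY$, and so reduces
to words with fewer copies of $Y$. Repeat, and put every tuple that arises on
the list. This is the recursion that computes mixed moments of free variables
\cite{NS}. If the listed moments are at most $\delta$ in absolute value, it
gives, up to errors $O(\delta)$,
\begin{equation}\label{eq:free}
\begin{gathered}
 \tau(YF_1)\approx0,\qquad
 \tau(YF_1YF_2)\approx\tau(F_1)\tau(F_2),\qquad
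 \tau(YF_1YF_2YB)\approx0,\\
 \tau(YF_1YBYF_2YB)\approx\tau(F_1)\tau(F_2)\tau(B^2).
\end{gathered}
\end{equation}

\medskip\noindent\emph{2. Write a variational bound for the resolvent.}
Let $N=I-K_\zeta$ and $H=N^{-1}-I\succ0$. Since $R=(P-N)^{-1}$, the Woodbury
identity gives
\begin{equation}\label{eq:woodbury}
 R+N^{-1}=N^{-1}E_S(H_S)^{-1}E_S\T N^{-1}.
\end{equation}
Multiplying by $K_\zeta N$ and taking traces shows
\begin{equation}\label{eq:ward}
 \tau(RK_\zeta N)=-\alpha+k/n=0 .
\end{equation}
Let $Z_*=E_S(H_S)^{-1}E_S\T N^{-1}$. For any $Z$ with $PZ=Z$, expanding
$(Z-Z_*)\T H(Z-Z_*)\succeq0$ and using \eqref{eq:woodbury} yields
$R+N^{-1}\succeq N^{-1}Z+Z\T N^{-1}-Z\T HZ$. With $M=(I-K)^2$, it follows that
\begin{equation}\label{eq:variational}
 -\tau(MR)\le\tau(MN^{-1})-2\tau(MN^{-1}Z)+\tau(MZ\T HZ).
\end{equation}

\medskip\noindent\emph{3. Insert a trial matrix of degree two in $Y$.}
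For $a,b\in[0,1]$, use $\alpha^{-1}P=I+s^{-1/2}Y$ and take
\[
 Z=\alpha^{-1}P(aI-b\zeta BY)=aI+FY-b\zeta s^{-1/2}YBY,
 \qquad F=as^{-1/2}I-b\zeta B .
\]
Put $\rho=\zeta^2\tau(B^2)$ and $\chi=\tau(H)/s-1$. Jensen's inequality gives
$\chi\ge0$. By \eqref{eq:free},
\begin{align*}
 \tau(MN^{-1}Z)&\approx a\,\tau(MN^{-1}),\\
 \tau(MZ\T HZ)&\approx a^2\tau(MH)
   +\tau(M)\bigl[\tau(HF^2)+b^2\rho(1+\chi)\bigr].
\end{align*}
Now $F=(a-b)s^{-1/2}I+bv^{-1/2}N$. Also $\tau(HN)=\alpha=\sqrt{sv}$ and
$\tau(HN^2)=v(1-\rho)$. Hence $\tau(HF^2)=\chi(a-b)^2+a^2-b^2\rho$, and
\eqref{eq:variational} becomes
\begin{equation}\label{eq:energy}
 -\tau(MR)\le(1-a)^2\tau(MN^{-1})
   +\chi\,\tau(M)\bigl[(a-b)^2+\rho b^2\bigr]+O(\delta).
\end{equation}

\medskip\noindent\emph{4. Observe that projections are the worst case.}
Each of the nonnegative numbers $\tau(MN^{-1})$, $\chi$, $\tau(M)$ and $\rho$
is the average of a convex function of the eigenvalues of $K$. Those
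eigenvalues lie in $[0,1]$ and have mean $\alpha$. So each number is at most
its value for a rank-$k$ projection:
\[
 \tau(MN^{-1})\le\frac{1-\alpha}{1-\alpha+\alpha\zeta},\quad
 \chi\le\frac{\zeta^2}{(1-\zeta)(1-\alpha+\alpha\zeta)},\quad
 \tau(M)\le1-\alpha,\quad\rho\le\zeta^2 .
\]
Let $\Phi=1-\zeta+\zeta^2-\zeta^3+\zeta^4$. The numbers $1-a$, $a-b$ and $b$
sum to one, so Cauchy--Schwarz gives
\[
 \min_{a,b\in[0,1]}\Bigl\{(1-a)^2+\frac{\zeta^2}{1-\zeta}(a-b)^2
   +\frac{\zeta^4}{1-\zeta}b^2\Bigr\}=\frac{\zeta^4}{\Phi}.
\]
Using the minimizer in \eqref{eq:energy} proves the first of the bounds
\begin{equation}\label{eq:two}
 -\tau\bigl(R(I-K)^2\bigr)\le
   \frac{(1-\alpha)\zeta^4}{(1-\alpha+\alpha\zeta)\Phi}+O(\delta),\qquad
 \tau(RK^2)\le\frac{\alpha\zeta^4}{(\alpha+(1-\alpha)\zeta)\Phi}+O(\delta).
\end{equation}
The second follows on replacing $(K,P,\alpha)$ by $(I-K,I-P,1-\alpha)$, which
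changes the signs of $R$, $Y$ and $B$.

\medskip\noindent\emph{5. Combine the two bounds.}
Let $w=\zeta+2v(1-\zeta)^2$. The identity
\[
 w(K-\alpha I)=(1-\alpha)\bigl(\alpha+(1-\alpha)\zeta^2\bigr)K^2
 -\alpha(1-\alpha+\alpha\zeta^2)(I-K)^2+(1-2\alpha)K_\zeta N
\]
is checked by comparing the quadratic coefficients and the values at $K=0$ and
$K=I$. With \eqref{eq:ward} and \eqref{eq:two}, it gives
\[
 \tau\bigl(R(K-\alpha I)\bigr)\le\frac{v\zeta^4}{w\Phi}
 \left[\frac{\alpha+(1-\alpha)\zeta^2}{\alpha+(1-\alpha)\zeta}
 +\frac{1-\alpha+\alpha\zeta^2}{1-\alpha+\alpha\zeta}\right]+O(\delta).
\]
The bracket equals $(1+\zeta)w/(\zeta+v(1-\zeta)^2)$, and
$(1+\zeta)\Phi=1+\zeta^5$. The right side is therefore
$\Psi(\zeta)+O(\delta)$.

\medskip\noindent\emph{6. Integrate.}
On $[0,1-\eta]$ we have $\|R\|\le(\alpha_0\eta)^{-1}$. Thus
\eqref{eq:derivative} is Lipschitz in $\zeta$, uniformly in $K$, $S$ and $n$.
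Choose $\eta$ with $-\log(1-\eta)\le\varepsilon/2$. Apply Steps 1--5 on a fine
grid of bounded size, and take $\delta$ small. Then
$\log\det(I+(1-\eta)W)\le(\gamma(\alpha)+\varepsilon/2)n$. The last claim of
Lemma~\ref{lem:center} finishes the proof.
\end{proof}

\subsection{The extremal configuration}

\begin{proposition}[Four moments give no more]\label{prop:extremal}
For all $n$ and $k$ there are a rank-$k$ projection $K_0$ and a set $S_0$ whose
matrix $W$ satisfies
\[
 |\tr W^j|\le C\quad(1\le j\le4),\qquad
 \log\det(I+W)=\gamma(\alpha)n+O(1).
\]
\end{proposition}

\begin{proof}
Complementing both projections preserves $W$, so assume $\alpha\le1/2$. For
$\alpha<1/2$, the function
\[
 \Psi(\zeta)=\frac{v(1+\zeta)\zeta^4}
 {\Phi\cdot(1-\alpha+\alpha\zeta)(\alpha+(1-\alpha)\zeta)}
\]
has six simple poles $\zeta=-1/z$. Here $z$ is $s$, $1/s$, or a primitive fifth
root of unity. Writing $\mu_z$ for the residues,
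\begin{equation}\label{eq:partial}
 \Psi(\zeta)=\sum_z\mu_z\frac{z}{1+z\zeta}.
\end{equation}
For $j=1,2$ put $t_j=2\cos(2\pi j/5)$ and $x_j=v(2+t_j)\in(0,1)$. Also put
$x_0=1$, and
\[
 m_j=\frac{v(2-t_j)}{5(1-x_j)}\quad(j=1,2),\qquad
 m_0=\frac{s^5}{(1+s)(1+s+s^2+s^3+s^4)}.
\]
Direct evaluation gives $\mu_z=m_j$ for $z=e^{\pm2\pi ij/5}$, together with
$\mu_{1/s}=m_0$ and $\mu_s=m_0+1-2\alpha$. Since $\zeta\Psi(\zeta)\to1$ at
infinity, the residues sum to one, so $m_0+m_1+m_2=\alpha$. Since
$\Psi(\zeta)=O(\zeta^4)$ at zero, \eqref{eq:partial} gives
\begin{equation}\label{eq:quadrature}
 \sum_z\mu_zz^j=0\quad(1\le j\le4),\qquad
 \sum_z\mu_z\log(1+z)=\gamma(\alpha).
\end{equation}
These identities extend to $\alpha=1/2$ by continuity.

Build $P$ and $K_0$ from $k$ blocks of size two and $n-2k$ coordinates on which
both vanish. In a block of type $j\in\{0,1,2\}$, let $P$ project onto $(1,0)$
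and $K_0$ onto $(\sqrt{x_j},\sqrt{1-x_j})$. There $W$ has determinant one and
trace $x_j/v-2$. Its eigenvalues are $s^{\pm1}$ for $j=0$ and
$e^{\pm2\pi ij/5}$ for $j=1,2$. On the remaining coordinates $W=sI$. Use
$nm_j+O(1)$ blocks of type $j$ and apply \eqref{eq:quadrature}.
\end{proof}

Equation \eqref{eq:quadrature} also gives a closed form. With
$\varphi=(1+\sqrt5)/2$,
\[
 \gamma(\alpha)=h+m_1\log(v\varphi^2)+m_2\log(v\varphi^{-2}).
\]

\begin{example}[Ten items, five selections]
At $\alpha=1/2$ we have $m_0=1/10$ and $m_1=m_2=1/5$. Take one block of type
$0$ and two of each other type. The principal angles between the two subspaces
are $0^\circ,36^\circ,36^\circ,72^\circ,72^\circ$. Each fifth root of unity is
a double eigenvalue of $W$, so $\tr W^j=0$ for $1\le j\le4$, while $W^5=I$. The
set $S_0$ has projection-DPP probability $(x_1x_2)^2=2^{-8}$. A direct sum of
$n/10$ copies has a subset of probability $2^{-4n/5}$, against an average of
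$2^{-n+o(n)}$.
\end{example}

\section{The Certification Pipeline}\label{sec:pipeline}

\subsection{Bounding a moment at all subsets simultaneously}

Fix an integer $\ell\ge2$, assume $n\ge2\ell$, and put
$q=4\lceil(\ell+1)\log n\rceil$. Let $\mathcal V_r$ have an orthonormal basis
$e_I$ indexed by the $r$-subsets of $[n]$. Define
$u_i:\mathcal V_r\to\mathcal V_{r-1}$ by $u_ie_I=e_{I\setminus\{i\}}$ if
$i\in I$, and $u_ie_I=0$ otherwise. In this section and the appendix, $a,b,c,d$
are indices in $[n]$.

For a test tuple, form those of the following matrices that its length allows.
A star means that the indices are distinct.
\begin{align*}
 X_1&=\sum_a(B_i)_{aa}E_{aa}\qquad\text{for each }i,\\
 X_2&=\sum_{a,b}^*\bigl[(B_i)_{ab}(B_{i'})_{ba}-\nu\bigr]E_{ab}
   \qquad\text{for each }i<i',\\
 X_3&=\sum_{a,b,c}^*\bigl[(B_1)_{ab}(B_2)_{bc}(B_3)_{ca}-\nu\bigr]
   E_{ab}\otimes u_c,\\
 X_4&=\sum_{a,b,c,d}^*\bigl[(B_1)_{ab}(B_2)_{bc}(B_3)_{cd}(B_4)_{da}-\nu\bigr]
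   E_{ab}\otimes u_c\T u_d .
\end{align*}
The last two act on $\R^n\otimes\mathcal V_\ell$. Each matrix $X_j$ with
$j\ge2$ has its own centering scalar $\nu$, subject to $|\nu|\le C_0n^{-j/2}$
for a suitable absolute constant $C_0$. Rescale by setting
\[
 \widehat X_1=X_1,\quad\widehat X_2=X_2,\quad
 \widehat X_3=\sqrt{n/\ell}\,X_3,\quad\widehat X_4=(n/\ell)X_4 .
\]

\begin{lemma}[Validity on every input]\label{lem:valid}
For every test tuple, every admissible centering and every $S$, the moment at
$S$ has absolute value at most $C_1(n^{-1}+\max\|\widehat X_j\|)$. The maximum
is over the matrices above, and $C_1$ depends only on $\alpha_0$.
\end{lemma}

\begin{proof}
Delete the diagonals of the $B_i$ and call the results $B_i'$. This changes the
moment by $O(\max\|X_1\|)$ and settles length one. Since $\sum_ay_a=0$, we have
$(B_i'\circ B_{i'}')y=X_2y-\nu y$, which settles length two.

For length three, the remaining trace is a sum over distinct indices. For
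length four, the terms with $a=c$ contribute
\[
 \sum_ay_a^2\,\bigl((B_1'\circ B_2')y\bigr)_a\bigl((B_3'\circ B_4')y\bigr)_a
 =O(n\|X_2\|+1),
\]
and likewise for $b=d$. The terms with both coincidences contribute at most
$Cn\max_{a\ne b}|(B_1)_{ab}(B_2)_{ab}|=O(n\|X_2\|+1)$. Centering changes the
sum over distinct indices by $O(1)$, because
\[
 \sum^*y_ay_by_c=2\sum_ay_a^3,\qquad
 \sum^*y_ay_by_cy_d=3|y|^4-6\sum_ay_a^4 .
\]

It remains to bound the forms $f_3(y)$ and $f_4(y)$ whose coefficients are the
brackets in $X_3$ and $X_4$. They are multilinear, so up to a factor $C$ it
suffices to bound them on $y\in\{\pm1\}^n$. For such $y$ let
$\psi_r=y\otimes\sum_{|I|=r}(\prod_{i\in I}y_i)e_I$, so that
$|\psi_r|^2=n\binom nr$. Then
\[
 \psi_{\ell-1}\T X_3\psi_\ell=\binom{n-1}{\ell-1}f_3(y),\qquad
 \psi_\ell\T X_4\psi_\ell=\binom{n-2}{\ell-1}f_4(y).
\]
These identities give $|f_j(y)|\le2n\|\widehat X_j\|$ for $j=3,4$.
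\end{proof}

\begin{proposition}[Norms in the Haar model]\label{prop:norms}
Let $B_i=OD_iO\T$, where the $D_i$ are fixed traceless diagonal matrices of
norm at most one and $O$ is Haar. Let each $\nu$ be the expectation of the
product it centers. This centering is admissible, and for
$n\ge n_0(\ell)$,
\[
 \|\widehat X_j\|_q\le C/\sqrt\ell\qquad(1\le j\le4),
\]
with $C$ independent of $\ell$.
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. Because the bound has no factor of
$\log n$, a constant $\ell$ suffices, and the running time is polynomial.

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Four-moment ceiling}\label{alg:main}
\begin{algorithmic}[1]
\Require Kernel $L$, size $k$, accuracy $\varepsilon$.
\State Compute $U_k$, $A_k$ and $K$.
\State Obtain $\delta$ and the test tuples from Theorem~\ref{thm:four} with
accuracy $\varepsilon/2$.
\State Set $\delta'=\delta/(2C_1)$, and choose $\ell$ so that the bound in
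Proposition~\ref{prop:norms} is at most $\delta'/e$.
\State Form all matrices $\widehat X_j$, choosing each admissible $\nu$ to
minimize the norm.
\If{$n\ge\max(2\ell,1/\delta')$ and every $\|\widehat X_j\|\le\delta'$}
\State \Return
$\bar U=\min\{U_k,\ A_k+(\gamma(\alpha)+\varepsilon/2)n+\log(n+1)\}$.
\Else
\State \Return $\bar U=U_k$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the test in Algorithm~\ref{alg:main} passes, Lemma~\ref{lem:valid} bounds
all listed moments by $\delta$ at every $S$. Theorem~\ref{thm:four} and
Lemma~\ref{lem:center} then give $\bar U\ge\OPT_k$. Otherwise the output is the
spectral ceiling, which is always valid.

In the Haar model the listed matrices have the form $OD_iO\T$ with
deterministic $D_i$. By Proposition~\ref{prop:norms} and Markov's inequality,
each of the boundedly many norm tests fails with probability at most
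$e^{-q}\le n^{-4}$.

All matrices have size at most $n^{\ell+1}$, and choosing $\nu$ is a
one-dimensional convex problem. For rational input, one may replace $\delta'$
by $\delta'/2$ and compute the norms to within $\delta'/4$, for which
polynomially many bits suffice.
\end{proof}

By Proposition~\ref{prop:truth}, a DPP sample paired with $\bar U$ has
certified gap at most $(\gamma(\alpha)+\varepsilon)n+\log n$ with probability
$1-O(1/n)$. At rank $k$ the sample is exactly the projection-DPP rounding of
\cite{Xu}, whose gap to the spectral ceiling is $(h-o(1))n$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
When $K$ is a projection, every traceless function of $K$ is a multiple of $B$.
It is thus enough to take all $B_i=B/\|B\|$, with the centering of
Proposition~\ref{prop:norms}. The entries of $\widehat X_j$ are then
polynomials of degree at most $j$ in $K$. Set
\[
 f=\sum_{j=1}^4\tr\bigl(\widehat X_j\widehat X_j\T/\delta'^2\bigr)^{q/4},
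\]
which has degree at most $2q$. If $f<1$, every norm test passes, so
$\OPT_k-A_k<(\gamma(\alpha)+\varepsilon)n$ for large $n$. Finally,
$\E f^2\le16n^{2\ell+2}e^{-q}\to0$.
\end{proof}

\section{Quiet Planting of the Extremal Configuration}\label{sec:planting}

Take $(K_0,S_0)$ from Proposition~\ref{prop:extremal}. Conjugate $K_0$ by a
Haar element of $O(\R^{S_0})\times O(\R^{S_0^c})$, and then permute the
coordinates uniformly at random. Call the resulting law of $(K,S)$ the
\emph{planted law}, with expectation $\E_{\rm pl}$. The spectrum of $W$ is
unchanged. By Lemma~\ref{lem:center}, every planted kernel has
\begin{equation}\label{eq:plantedvalue}
 \OPT_k-A_k\ge\gamma(\alpha)n-O(\log n).
\end{equation}
Using $|\tr W^j|\le nC^j$ for $j\ge5$, we also have
\begin{equation}\label{eq:fifth}
 |\tr W^j|\le C^jn^{j/5}\qquad\text{for all }j\ge1 .
\end{equation}

\begin{proposition}[The planting is quiet]\label{prop:quiet}
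For large $n$ and every polynomial $f$ of degree at most $n^{1/100}$,
\[
 |\E_{\rm pl}f(K)-\E f(K)|\le Cn^{-1/100}\bigl(\E f(K)^2\bigr)^{1/2},
\]
where $\E$ refers to a Haar-random rank-$k$ projection.
\end{proposition}

Theorem~\ref{thm:threshold}(b) follows, since \eqref{eq:plantedvalue} forces
$\E_{\rm pl}f\ge1$.

\begin{proof}
Under both laws $B$ is orthogonally conjugate to $Y$, so $\tr B=0$ and
$B^2=I+cB$. We use the first fundamental theorem for the orthogonal group
\cite{GW}: invariant tensors are spanned by those that place an identity matrix
on each pair of a pairing of the tensor positions. Throughout,
$1\le d\le n^{1/100}$.

\medskip\noindent\emph{1. Decompose polynomials by degree.}
Let $\Pi$ be the orthogonal projection of $(\R^n)^{\otimes2d}$ onto the tensors
whose contractions over any two positions vanish. Its kernel is spanned by
tensors with an identity matrix on some pair of positions. Put
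$\xi=\Pi B^{\otimes d}$, and let $\mathcal H_d$ be the space of functions
$K\mapsto\langle T,\xi\rangle$.

A contraction of $B^{\otimes d}$ produces $\tr B=0$ or $B^2=I+cB$, and so
lowers the degree. Hence a polynomial of degree $d$, restricted to rank-$k$
projections, is a constant plus elements of $\mathcal H_1,\dots,\mathcal H_d$.
These parts are orthogonal under the Haar law. Indeed, for $d'<d$ the tensor
$\E[B^{\otimes d}\otimes B^{\otimes d'}]$ is a combination of pairings, and
each pairing joins two of the first $2d$ positions.

\medskip\noindent\emph{2. Show that colored pairings are nearly orthogonal.}
Fix $S$. A \emph{colored pairing} $\sigma$ is a pairing of $[2d]$ with $I$ or
$Y$ assigned to each pair. Let $t_\sigma$ be the corresponding tensor and
$\iota(\sigma)$ the number of pairs colored $I$. By the fundamental theorem,
applied to both factors, the $t_\sigma$ span the invariants of
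$O(\R^S)\times O(\R^{S^c})$. Let
$\mathcal G_{\sigma\sigma'}=n^{-d}\langle t_\sigma,t_{\sigma'}\rangle$.

The union of two pairings consists of loops, and each loop contributes the
trace of a power of $Y$. A common pair contributes $n$ if its two colors agree
and $0$ otherwise. Suppose there are $d-j$ loops. Then $\sigma'$ has at most
$2j$ pairs that are not common, and
$|\mathcal G_{\sigma\sigma'}|\le(\|Y\|^4/n)^j$. If this entry is nonzero, then
$|\iota(\sigma)-\iota(\sigma')|\le2j$. Given $\sigma$, at most $(4d^2)^j$
choices of $\sigma'$ give such an entry: the pairing is reached by $j$
rewirings of two pairs, and at most $2j$ colors are free. With
$\lambda^2=n/(12\|Y\|^4d^2)\ge1$, we get $\mathcal G_{\sigma\sigma}=1$ and
\begin{equation}\label{eq:dominance}
 \sum_{\sigma'\ne\sigma}|\mathcal G_{\sigma\sigma'}|\,
 \lambda^{|\iota(\sigma)-\iota(\sigma')|}\le\sum_{j\ge1}3^{-j}=\frac12 .
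\end{equation}
In particular $\mathcal G\succeq\frac12I$.

\medskip\noindent\emph{3. Bound the planted mean of $\xi$.}
Let $b_\sigma=\langle t_\sigma,B^{\otimes d}\rangle$, which is constant under
the planted law. It is a product of traces $\tr(BF_1\cdots BF_m)$ with
$F_i\in\{I,Y\}$, where the lengths $m$ sum to $d$. There are three cases.
\begin{itemize}
\item With no $I$, the trace is at most $C^mn^{m/5}$ in absolute value, by
\eqref{eq:fifth}.
\item With at least two $I$'s, it is at most $C^mn$.
\item With exactly one $I$, it is $r_m=\tr(B(YB)^{m-1})$. Put
$r_m'=\tr(Y(BY)^{m-1})$. Then $r_1=r_1'=0$,
$r_m=r_{m-1}'+c\tr W^{m-1}$ and $r_m'=r_{m-1}+c\tr W^{m-1}$. So again
$|r_m|\le C^mn^{m/5}$.
\end{itemize}
Therefore $|b_\sigma|\le C^dn^{d/5}n^{\iota(\sigma)/2}$.

Write $\E_{\rm pl}[B^{\otimes d}\mid S]=\sum_\sigma a_\sigma t_\sigma$. Then
$a=n^{-d}\mathcal G^{-1}b$, which does not depend on $S$. By
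\eqref{eq:dominance}, $\mathcal G^{-1}$ has norm at most two with respect to
$\max_\sigma|a_\sigma|\lambda^{-\iota(\sigma)}$. Since
$1\le\sqrt n/\lambda\le Cd$, it follows that
\[
 |a_\sigma|\le(Cd)^dn^{-4d/5}\qquad\text{when }\iota(\sigma)=0 .
\]
Only these terms survive $\Pi$, and there are $(2d-1)!!\le d^d$ of them. Each
such $t_\sigma$ is $Y^{\otimes d}$ with its positions permuted. If $y$ and $y'$
come from independent uniform subsets, Hoeffding's inequality for sampling
without replacement gives
$|\E_SY^{\otimes d}|^2=\E(y\T y')^d\le(Cdn)^{d/2}$. Thus
\begin{equation}\label{eq:mean}
 |\E_{\rm pl}\,\xi|\le(Cd)^{3d}\,n^{-4d/5+d/4}.
\end{equation}

\medskip\noindent\emph{4. Bound the Haar covariance of $\xi$ from below.}
Let $\beta>0$ be an eigenvalue of $\Sigma=\E[\xi\xi\T]$, and let $Q$ project
onto its eigenspace. Since $Q$ commutes with $O(n)$,
\[
 \beta\,\tr Q=\E|QB^{\otimes d}|^2=|QY^{\otimes d}|^2,\qquad\tr Q\le n^{2d}.
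\]
By the fundamental theorem, $Q$ is a combination of pairings of $4d$ positions.
As $Q=\Pi Q\Pi$, only permutations of the $2d$ positions contribute. So
$Q=\epsilon\,\Pi$ for some $\epsilon$ in the group algebra $\R[S_{2d}]$. This
algebra acts faithfully on the range of $\Pi$, because that range contains
$e_1\otimes\cdots\otimes e_{2d}$. Hence $\epsilon$ is a nonzero idempotent. Its
trace in the regular representation is a positive integer, so
$\epsilon(\mathrm{id})\ge1/(2d)!$.

The $2^dd!$ permutations $g$ that preserve the pairing
$\{1,2\},\dots,\{2d-1,2d\}$ fix every $\xi$. They therefore satisfy
$g\epsilon=\epsilon$, and so $\epsilon(g)=\epsilon(\mathrm{id})$. In the
expansion of $\epsilon Y^{\otimes d}$ in colored pairings, the coefficient of
$Y^{\otimes d}$ is thus at least $2^dd!/(2d)!\ge d^{-d}$.

Applying $\Pi$ does not change that coefficient. Indeed,
$(I-\Pi)\epsilon Y^{\otimes d}$ is a sum of tensors that each have an identity
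on some pair. Averaging these over $O(\R^S)\times O(\R^{S^c})$ expresses it
through colored pairings with $\iota\ge1$. Now $\mathcal G\succeq\frac12I$
gives $|QY^{\otimes d}|^2\ge\frac12n^dd^{-2d}$, and so
\begin{equation}\label{eq:eigen}
 \beta\ge(2d)^{-2d}n^{-d}.
\end{equation}

\medskip\noindent\emph{5. Conclude.}
Any $f_d\in\mathcal H_d$ equals $\langle T,\xi\rangle$ on all rank-$k$
projections, for some $T$ in the range of $\Sigma$. By \eqref{eq:eigen},
$|T|\le(2d)^dn^{d/2}(\E f_d^2)^{1/2}$. Since
$\frac12-\frac45+\frac14=-\frac1{20}$, the bound \eqref{eq:mean} gives
\[
 |\E_{\rm pl}f_d|\le\bigl(Cd^4n^{-1/20}\bigr)^d(\E f_d^2)^{1/2}
 \le\bigl(Cn^{-1/100}\bigr)^d(\E f_d^2)^{1/2}.
\]
Sum over the orthogonal decomposition of Step 1.
\end{proof}

\begin{remark}[Polynomials in $L$]
For a fixed rank-$k$ spectrum, Theorem~\ref{thm:threshold}(b) also holds for
polynomials in the entries of $L$. By the fundamental theorem on the range of
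$K$, the conditional expectation $\E[f(L)\mid K]$ is a polynomial in $K$ of no
larger degree. Passing to it preserves both conditions of
Definition~\ref{def:poly}.
\end{remark}

\section{Discussion and Limitations}\label{sec:limits}

\paragraph{What the lower bound covers.}
Suppose a certificate tests the norm of a polynomial-size matrix whose entries
have bounded degree in $K$. Suppose also that its $L^q$ norm, for $q$ a large
multiple of $\log n$, is a constant factor below the cutoff. A trace power of
the matrix then satisfies Definition~\ref{def:poly}, so the lower bound
applies. We prove no lower bound for sum-of-squares relaxations or for
arbitrary algorithms.

\paragraph{Other spectra may allow more.}
Theorem~\ref{thm:upper} holds for every spectrum, while the lower bound uses
rank $k$. Thus $\gamma(\alpha)$ is optimal as a guarantee that is uniform over
spectra. We do not determine the threshold for each individual spectrum.

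\paragraph{The polynomial is large.}
The exponent of the running time grows as $\varepsilon\to0$, and we have not
optimized it. We make no claim about the instance sizes used in
branch-and-bound. On kernels that fail the test, the algorithm returns only the
spectral ceiling.

\section{Conclusion}

For kernels with Haar-random eigenvectors, DPP sampling already solves the
selection problem to within $o(n)$ nats, so almost all of a linear reported gap
comes from the ceiling. Four mixed moments can be certified in polynomial time,
and they reduce that gap to $(\gamma(\alpha)+\varepsilon)n$ for every spectrum.
At rank $k$, a subset with excess $\gamma(\alpha)n$ can be hidden from all
polynomials of degree $n^{1/100}$. So $\gamma(\alpha)$ is the exact limit of
low-degree certification.

\appendix
\section{Additional Proof Details}\label{app:proofs}

Below, $G,G_1,G_2,\dots$ are independent $n\times n$ matrices with independent
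$N(0,1/n)$ entries, and $\Xi=(G+G\T)/\sqrt2$. We use the following consequence
of Jensen's inequality: the $L^q$ norm of a seminorm of a centered Gaussian
vector can only increase with the covariance.

\subsection{From Haar rotations to Gaussian matrices}

\begin{lemma}\label{lem:gauss}
Let $B_i=OD_iO\T$ with $D_i$ diagonal and $\|D_i\|\le1$. For a matrix-valued
multilinear map $F$ and any $q\ge1$,
\[
 \|F(B_1,\dots,B_j)-\E F\|_q\le
 C\sum_{i=1}^j\|F(B_1,\dots,B_{i-1},\Xi,B_{i+1},\dots,B_j)\|_q ,
\]
where $\Xi$ is independent of $O$ and $C$ is absolute.
\end{lemma}

\begin{proof}
We may take $O$ Haar on $SO(n)$. Let $\Omega$ be the principal logarithm of an
independent Haar element of $SO(n)$. It is skew-symmetric, has norm at most
$\pi$, and its law is invariant under orthogonal conjugation. For each $t$, the
matrix $O_t=e^{t\Omega}O$ is Haar and independent of $\Omega$. Also $O_1$ is
independent of $O_0$. Jensen's inequality and differentiation along this path
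bound the left side by
\[
 \sum_i\|F(B_1,\dots,\Omega B_i-B_i\Omega,\dots,B_j)\|_q .
\]

Condition on $O$, so that the $i$th term is a linear map $\mathcal L$ of
$\Omega$. For $\theta\in\R^{\lfloor n/2\rfloor}$, let $J_\theta$ be the skew
normal form with rotation parameters $\theta$. Put
$\phi(\theta)=\|\mathcal L(VJ_\theta V\T)\|_q$, with $V$ Haar on $O(n)$. This
seminorm is invariant under permutations and sign changes. Therefore
\[
 \operatorname{mean}_r|\theta_r|\cdot\phi(\mathbf1)\le\phi(\theta)
 \le\max_r|\theta_r|\cdot\phi(\mathbf1).
\]
Let $\Gamma=(G-G\T)/\sqrt2$. With probability bounded below,
$\tr\Gamma\Gamma\T\ge n/4$ and $\|\Gamma\|\le C$, so its mean singular value is
bounded below. Hence
$\|\mathcal L(\Omega)\|_q\le\pi\phi(\mathbf1)\le C\|\mathcal L(\Gamma)\|_q$.

Finally, in an eigenbasis of $B_i$, the symmetric matrix
$\Gamma B_i-B_i\Gamma$ has zero diagonal and independent Gaussian entries of
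variance at most $4/n$ above it. Its covariance is at most that of $2\Xi$.
\end{proof}

\subsection{Gaussian matrices with matrix coefficients}

\begin{lemma}\label{lem:block}
Let $T_{ab}$, $a,b\in[n]$, be matrices of a common shape with at most $m$ rows
and columns. Set
\[
 \varrho^2=\max\Bigl\{
 \max_a\Bigl\|\frac1n\sum_bT_{ab}T_{ab}\T\Bigr\|,\
 \max_b\Bigl\|\frac1n\sum_aT_{ab}\T T_{ab}\Bigr\|,\
 n^{-1/5}\max_{a,b}\|T_{ab}\|^2\Bigr\}.
\]
Then $X=\sum_{a,b}G_{ab}E_{ab}\otimes T_{ab}$ satisfies
$\|X\|_{2p}\le C(nm)^{1/(2p)}\varrho$ for integers $1\le p\le n^{1/3}$.
\end{lemma}

\begin{proof}
Normalize so that $\varrho=1$, and put $\kappa=n^{1/10}$. Expand
$\E\tr(XX\T)^p$ by Wick's formula. A pairing $\pi$ of the $2p$ steps of the
closed walk identifies the row indices of paired steps, and also their column
indices. This produces a connected bipartite multigraph with $p$ edges and
$p+1-\Delta$ vertices, for some $\Delta=\Delta(\pi)\ge0$. The contribution of
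$\pi$ is $n^{1-\Delta}t(\pi)$, where $t(\pi)$ is the trace of the product of
coefficients, averaged over independent uniform vertex labels. We claim
\begin{equation}\label{eq:pairing}
 |t(\pi)|\le m\kappa^{6\Delta}.
\end{equation}

To prove this, allow between consecutive steps an extra factor of norm at most
one that depends only on the current label. At a leaf, the entering and leaving
steps are paired with each other. Averaging its label gives
$\frac1n\sum_bT_{ab}F_bT_{ab}\T$ or the transposed pattern. This has norm at
most one and is absorbed into an extra factor. Remove leaves repeatedly. If
$\Delta=0$, this proves \eqref{eq:pairing}.

Otherwise all remaining degrees are at least two. Mark the vertices of degree
at least three, or any one vertex if there are none, and fix their labels. The
graph splits into at most $3\Delta$ paths between marked vertices. The walk
reverses along an edge only at a leaf, since such a visit is identified with no
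other visit. So it traverses each path from end to end exactly twice.

A traversal gives a matrix $A(x)$ depending on the interior labels $x$ of its
path. Bounding one end factor by $\kappa$ and averaging the labels successively
gives $\|\E AA\T\|\le\kappa^2$ and $\|\E A\T A\|\le\kappa^2$. Now read the
whole product from right to left, starting at a marked vertex. The first
traversal of a path acts as $\psi\mapsto(A(x)\psi)_x$, into square-integrable
functions of $x$. The second acts as $(\psi_x)_x\mapsto\E_xA'(x)\psi_x$. Both
maps have norm at most $\kappa$, and all factors between them act pointwise in
$x$. The averaged product thus has norm at most $\kappa^{6\Delta}$, proving
\eqref{eq:pairing}.

Let $r=\lfloor n^{2/5}\rfloor\le n/\kappa^6$. Then
$\E\tr(XX\T)^p\le nm\sum_\pi r^{-\Delta(\pi)}$. By Wick's formula again, the
sum equals $r^{-1}\E\tr(G'G'^{\top})^p$, where $G'$ is $r\times r$ with
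independent $N(0,1/r)$ entries. This is at most $C^{2p}$, because $p\le r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:norms}}

\emph{1. Pass to independent Gaussian matrices.}
By permutation invariance, each $\nu$ is independent of the distinct indices.
Lemma~\ref{lem:gauss} gives $\|(B_i)_{ab}\|_4\le Cn^{-1/2}$, so H\"older's
inequality shows that $\nu$ is admissible.

Each $X_j$ has the form $F-\E F$ with $F$ multilinear. Apply
Lemma~\ref{lem:gauss} repeatedly, conditioning on the Gaussian matrices already
introduced. No further means appear. Indeed, a nonempty proper set of edges of
a cycle has a vertex of degree one, and changing the sign of that coordinate
shows that the corresponding product of entries has mean zero. We reach $F$
evaluated at independent copies of $\Xi$. Expanding each copy, and using that
$G\T$ has the law of $G$, gives $\|X_j\|_q\le C\|F(G_1,\dots,G_j)\|_q$.

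We may also drop the requirement that the indices be distinct. Color $[n]$
uniformly at random with $j$ colors. The indicator of distinctness is $j^j$
times the probability that the $i$th index has color $i$ for every $i$. For a
fixed coloring, the restricted sum is the conditional expectation of the
unrestricted sum given one block of each $G_i$. So Jensen's inequality applies.

Let $g$ be the largest absolute entry of the $G_i$. Write $\widetilde O$ for
bounds that hide powers of $\log n$ and constants depending on $\ell$. In
$L^{8q}$, we have $\|G_i\|\le C$ and $g=\widetilde O(n^{-1/2})$. This gives
$\|X_1\|_q=\widetilde O(n^{-1/2})$. Given $G_2$, the covariance of
$G_1\circ G_2\T$ is at most that of $G_1\max_{a,b}|(G_2)_{ab}|$. Hence
$\|X_2\|_q=\widetilde O(n^{-1/2})$ as well.

For $X_3$ and $X_4$ we apply Lemma~\ref{lem:block} to $G_1$, conditionally on
the other matrices, with $2p=q$ and $m\le n^\ell$. The factor $(nm)^{1/q}$ is
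bounded, so it suffices to estimate $\|\varrho\|_q$.

\medskip\noindent\emph{2. Record three facts about the maps $u_c$.}
Write $u(x)=\sum_cx_cu_c$. The $u_c$ commute, and on $\mathcal V_r$ with
$r\le\ell$,
\begin{equation}\label{eq:ladder}
 \sum_cu_c\T u_c=rI,\qquad
 \sum_iu(x_i)\T u(x_i)\preceq\ell\,\Bigl\|\sum_ix_ix_i\T\Bigr\|I,\qquad
 u(x)u(x)\T\preceq|x|^2I+u(x)\T u(x).
\end{equation}
The second follows from the first. The third follows from
$u_cu_d\T=u_d\T u_c$ for $c\ne d$ and $u_cu_c\T=I-u_c\T u_c$.

\medskip\noindent\emph{3. Bound the triangle matrix.}
Here $T_{ab}=u(x_{ab})$ with $x_{ab}=((G_2)_{bc}(G_3)_{ca})_c$. We have
\[
 \sum_b|x_{ab}|^2\le\|G_2\|^2\|G_3\|^2,\quad
 \Bigl\|\sum_bx_{ab}x_{ab}\T\Bigr\|\le g^2\|G_2\|^2,\quad
 \Bigl\|\sum_ax_{ab}x_{ab}\T\Bigr\|\le g^2\|G_3\|^2,
\]
and $\|T_{ab}\|\le\sqrt\ell\,g\|G_2\|$. By \eqref{eq:ladder},
$\|\varrho\|_q\le Cn^{-1/2}$ for $n\ge n_0(\ell)$. Thus
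$\|\widehat X_3\|_q\le C/\sqrt\ell$.

\medskip\noindent\emph{4. Bound the four-cycle matrix.}
Here $T_{ab}=\sum_{c,d}(G_2)_{bc}(G_3)_{cd}(G_4)_{da}\,u_c\T u_d$. By
\eqref{eq:ladder}, $\|T_{ab}\|\le\ell g^2\|G_3\|=\widetilde O(1/n)$.

Fix $a$, and put $w_c=((G_3)_{cd}(G_4)_{da})_d$ and $R_c=u_c\T u(w_c)$. Then
$T_{ab}=\sum_c(G_2)_{bc}R_c$, so
\[
 \sum_bT_{ab}T_{ab}\T\preceq\|G_2\|^2\sum_cR_cR_c\T .
\]
Let $\omega$ be the maximum of $\|\sum_{c\in I}w_cw_c\T\|$ over all $a$ and all
$|I|\le\ell$. For a unit vector $\psi\in\mathcal V_\ell$ and $|I|=\ell-1$, let
$\psi_I\in\R^n$ have entries $\psi(I\cup\{d\})$ for $d\notin I$ and zero
otherwise. By \eqref{eq:ladder} and commutativity,
\begin{align*}
 \sum_c|R_c\T\psi|^2
 &\le\sum_c|w_c|^2|u_c\psi|^2+\sum_c|u_cu(w_c)\psi|^2\\
 &\le\ell\omega+\sum_{|I|=\ell-1}\sum_{c\in I}(w_c\T\psi_I)^2
 \le\ell\omega+\omega\sum_I|\psi_I|^2=2\ell\omega .
\end{align*}

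Each $w_c\T w_{c'}$ is a Gaussian polynomial of degree four, with mean
$\mathbf 1_{c=c'}/n$ and variance $O(n^{-3})$. By hypercontractivity, the
largest of the $n^3$ deviations from the mean is $\widetilde O(n^{-3/2})$ in
$L^q$. Gershgorin's theorem then gives $\|\omega\|_q\le2/n$ for
$n\ge n_0(\ell)$.

The sums $\sum_aT_{ab}\T T_{ab}$ are bounded in the same way, with the roles of
$G_2$ and $G_4$ exchanged. Hence $\|\varrho\|_q\le C\sqrt\ell/n$, and
$\|\widehat X_4\|_q\le C/\sqrt\ell$. \qed

\end{document}
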